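# The Minimax Regret of Conservative Bandits with Adversarial Rewards via a Budget Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conservative bandits with adversarial rewards. A learner chooses among $K$ unknown arms and a default arm with known reward $\mu$. Its cumulative reward must never fall below a $1-\alpha$ fraction of the default's. Wu, Shariff, Lattimore and Szepesvári (2016) showed that this constraint adds at most $\tilde O(K/(\alpha\mu)^2)$ to the regret, and asked whether the quadratic price is intrinsic. We settle the question by determining the minimax regret up to universal constants, for all $\alpha$, all horizons $T$, $K\ge2$ and $\mu\le1/2$. Against an oblivious adversary it is $\Theta(\min\{T,\sqrt{KT}+K/\alpha\})$, the same as for i.i.d. rewards. Against an adaptive adversary it is $\Theta(\min\{T,\sqrt{KT}+(K+\log(1+\alpha\mu T))/\alpha\})$. Our main algorithm consults an unconstrained bandit learner with a probability determined by the current budget. It satisfies the constraint on every sample path and extends to contextual bandits.

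## 1 Introduction

Bandit algorithms are often deployed where a working policy already exists. An advertiser has a campaign with a known return, or a platform has a recommender on which its revenue depends. The operator would like to find something better, but cannot accept a large shortfall during the search, even a temporary one.

Wu et al. (2016) introduced *conservative bandits* to model this requirement. At every time, the learner must have earned at least a $1-\alpha$ fraction of what a default arm with reward $\mu$ would have earned. The central question is how much regret this adds to the usual $\sqrt{KT}$. For stochastic rewards with subgaussian noise, they showed that the price is $K/(\alpha\mu)$ up to logarithmic factors.

Much less is known for adversarial rewards. Wu et al. run a standard adversarial bandit algorithm and override it whenever one more pull could break the constraint. The overrides stop once the allowance $\alpha\mu t$ exceeds the regret $\tilde O(\sqrt{Kt})$, which gives the bound

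$$\tilde O\Big(\sqrt{KT}+\frac{K}{\alpha^2\mu^2}\Big).$$

They left open whether the larger price is due to their algorithm, to its analysis, or to the problem itself. To our knowledge, this bound has not been improved. The gap can be large. For fixed $K$ and $\mu$ and for $\alpha=T^{-1/2}$, the upper bound is linear in $T$, while the known lower bound is of order $\sqrt T$.

In this paper, we close the gap. The difficulty is that a learner with an empty budget cannot observe the unknown arms, and these arms may be best at exactly those times. We therefore slow the learner down as its budget shrinks. A random *gate* consults the unconstrained learner with a probability $\rho(z)$ that increases with the budget $z$. We analyze the budget with a Lyapunov function of slope $1/\rho$. This slope is also the importance weight of an observation, so the learner's estimated gains are matched by increases of the Lyapunov function.

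Our contributions are as follows.

- **Oblivious adversaries.** The minimax price of the constraint is $\Theta(K/\alpha)$. It has no logarithmic factor and does not grow as $\mu\to0$. The lower bound uses only i.i.d. rewards, so an oblivious adversary is no harder to face than a stochastic environment.
- **Adaptive adversaries.** The minimax price is $\Theta((K+\log(1+\alpha\mu T))/\alpha)$. In the example above, the optimal regret is $\Theta(\sqrt T)$ against oblivious adversaries and $\Theta(\sqrt T\log T)$ against adaptive ones. Without the constraint, the two rates coincide.
- **One inequality for the upper bounds.** Our upper bounds rest on the pathwise inequality (10). It also gives a high-probability bound, a horizon-free algorithm, and a guarantee for contextual bandits with adversarial contexts and rewards.

Theorem 1 gives the precise statements, and Appendix A.1 compares them with earlier results.

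## 2 Problem Formulation

There are $n=K+1$ arms, numbered $0,1,\dots,K$. Arm $0$ is the default. On each round $t=1,\dots,T$, the adversary chooses rewards $X_{t,i}$ and the learner simultaneously chooses an arm $I_t$, possibly at random. The learner receives and observes only $X_{t,I_t}$. We use the adversarial reward model of Wu et al. (2016).

**Assumption 1 (Bounded rewards, known default).** All rewards lie in $[0,1]$, and $X_{t,0}=\mu$ for all $t$, where $\mu\in(0,1]$ is known.

### 2.1 The Conservative Constraint

Fix a known tolerance $\alpha\in(0,1]$ and write $b=\alpha\mu$. The *budget* starts at $Z_0=0$ and evolves as

$$Z_t=Z_{t-1}+X_{t,I_t}-\mu+b. \tag{1}$$

Thus $Z_t=\sum_{s\le t}X_{s,I_s}-(1-\alpha)\mu t$. Since $b\le\mu$, we always have $|Z_t-Z_{t-1}|\le1$.

**Definition 1 (Conservative learner).** A learner is *conservative* if, against every adversary, $Z_t\ge0$ for all $t$ with probability one.

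### 2.2 Adversaries

**Definition 2 (Oblivious adversary).** An *oblivious* adversary fixes all rewards before the first round.

**Definition 3 (Adaptive adversary).** An *adaptive* adversary may choose the rewards of round $t$ using $I_1,\dots,I_{t-1}$ and its own randomness.

We write $\mathbb E_t$ for the expectation conditional on the past and on the rewards of round $t$. All logarithms are natural.

### 2.3 Performance Metrics

**Regret:** The regret to arm $i\in\{0,\dots,K\}$ is

$$\mathsf{Regret}_T(i)=\sum_{t=1}^T\big(X_{t,i}-X_{t,I_t}\big).$$

**Minimax regret:** Let $R_T^{\rm obl}$ be the infimum over conservative learners of the supremum over oblivious adversaries of $\max_i\mathbb E\,\mathsf{Regret}_T(i)$. Define $R_T^{\rm ada}$ in the same way with adaptive adversaries. Clearly $R_T^{\rm obl}\le R_T^{\rm ada}\le T$.

## 3 Preliminaries

Our unconstrained learner is a variant of the polynomial INF forecaster of Audibert and Bubeck (2010). Like theirs, it works with gains, mixes in uniform exploration, and uses estimates that are biased upward. We need a version that can be slowed down from outside.

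Before each round, a controller declares the round *open* or *closed*, based on the past. On an open round it also supplies a rate $r_t$. The indicator $A_t$ records whether the forecaster is consulted. The default is one of the forecaster's arms, so $I_t=0$ is possible even when $A_t=1$.

> **Algorithm 1: INF with an external rate**
>
> **Require:** $\gamma\in(0,1/3)$. Set $\eta=2\gamma/\sqrt n$, $\beta=\gamma/n$ and $V_0=0\in\mathbb R^n$.
>
> On a closed round, play arm $0$ and set $A_t=0$, $V_t=V_{t-1}$.
>
> On an open round with rate $r_t\in(0,1-3\gamma]$:
>
> 1. Set $q_t(i)=\big(\eta(\nu_t-V_{t-1}(i))\big)^{-2}$, where $\nu_t>\max_iV_{t-1}(i)$ is the unique number for which $\sum_iq_t(i)=1$.
> 2. Set $P_t(i)=(r_t+\gamma)q_t(i)+2\beta$. These numbers sum to $p_t=r_t+3\gamma\le1$.
> 3. With probability $P_t(i)$, set $A_t=1$ and play arm $i$. With the remaining probability $1-p_t$, set $A_t=0$ and play arm $0$.
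> 4. Set $V_t=V_{t-1}+v_t$, where $v_t(i)=\dfrac{A_t\,\mathbf 1\{I_t=i\}\,X_{t,i}}{P_t(i)-\beta}$.

Let $\mathcal O\subseteq\{1,\dots,T\}$ be the set of open rounds, and let $Y_t=A_tX_{t,I_t}$. The next lemma contains everything we need about Algorithm 1.

**Lemma 1.** For every controller, adversary and arm $i$:

1. On every sample path, $V_T(i)\le n/\gamma+\sum_{t\in\mathcal O}Y_t/r_t$.
2. The error $M_T(i)=\sum_{t\in\mathcal O}X_{t,i}-V_T(i)$ satisfies $\mathbb E\,e^{\beta M_T(i)}\le1$.

*Proof.* Define

$$F_t=\min_{\nu>\max_jV_t(j)}\Big\{\nu+\sum_j\frac1{\eta^2(\nu-V_t(j))}\Big\}.$$

Then $F_T\ge V_T(i)$ and $F_0=2\sqrt n/\eta=n/\gamma$. The objective is convex in $\nu$, and its first-order condition shows that $\nu_t$ attains $F_{t-1}$.

If $A_t=0$, then $F_t=F_{t-1}$. Otherwise, write $q=q_t(I_t)$, $\tilde P=P_t(I_t)-\beta$ and $v=Y_t/\tilde P$. By the AM–GM inequality,

$$\tilde P=r_tq+\gamma q+\gamma/n\ \ge\ r_tq+\eta\sqrt q .$$

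Hence $v<1/(\eta\sqrt q)=\nu_t-V_{t-1}(I_t)$, so $\nu_t$ is still feasible in the definition of $F_t$. Substituting it gives

$$F_t-F_{t-1}\le\frac{qv}{1-\eta\sqrt q\,v}=\frac{qY_t}{\tilde P-\eta\sqrt q\,Y_t}\le\frac{Y_t}{r_t}.$$

Summing over $t$ proves the first claim.

For the second claim, fix an open round and write $P=P_t(i)$, $x=X_{t,i}$ and $u=\beta x/(P-\beta)$. Since $1-e^{-u}\ge u/(1+u)$,

$$\mathbb E_te^{-\beta v_t(i)}=1-P(1-e^{-u})\le1-\frac{P\beta x}{P-\beta+\beta x}\le1-\beta x\le e^{-\beta x}.$$

Thus $\mathbb E_te^{\beta(x-v_t(i))}\le1$, and the claim follows from the tower rule. ∎

## 4 Conservative Bandits via a Budget Gate

We now specify the controller. Let $a=\alpha/16$, and let $\epsilon\in[0,1]$ be a parameter. The *gate* $\rho:[0,\infty)\to[a,1]$ is defined by

$$\rho(0)=a,\qquad \rho'(z)=\tfrac18D(z),\qquad D(z)=a\big(1-\rho(z)\big)+\epsilon\rho(z), \tag{2}$$

except that $\rho$ stays equal to $1$ if it reaches $1$. For example, $\epsilon=0$ gives $\rho(z)=1-(1-a)e^{-az/8}$. A positive $\epsilon$ opens the gate faster, which helps for short horizons.

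> **Algorithm 2: Conservative bandits with a budget gate**
>
> **Require:** $\gamma\in(0,\alpha/192]$ and $\epsilon\in[0,1]$.
>
> Run Algorithm 1 with the following controller. If $Z_{t-1}<\mu$, round $t$ is closed. Otherwise it is open, with rate $r_t=(1-3\gamma)\rho_t$, where $\rho_t=\rho(Z_{t-1}+1)$.

Algorithm 2 is conservative. A closed round increases the budget. An open round starts with a budget of at least $\mu$ and decreases it by at most $\mu$.

Our analysis combines the drift of a function $\Phi$ of the constraint state with a regret bound weighted by $\Phi'$. This is the regret decomposition technique of Sinha and Vaze (2024). Sarkar and Sinha (2026) use it under bandit feedback, with exploration tuned through $\Phi'$. In those works $\Phi$ is convex, $\Phi'$ is a penalty, and some violation is allowed. Here $\Phi$ is concave, $\Phi'$ is an importance weight, and the constraint is never violated.

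**Derivation:** For later use, we allow any initial budget $Z_0\ge0$ in this section. Define

$$\Phi(z)=\int_0^z\frac{du}{\rho(u)},\qquad \Psi(z)=\Phi(z)-\frac6\alpha e^{-z/\mu},\qquad \Lambda(z)=\int_z^\infty\Big(\frac1{\rho(u)}-1\Big)du .$$

The exponential term in $\Psi$ pays for the closed rounds. The quantity $\Lambda(z)$ is the cost of starting from budget $z$.

### 4.1 The Drift of the Budget

Fix a round $t$, and write $z=Z_{t-1}$ and $w=e^{-z/\mu}$. By (1),

$$Z_t=z-\mu A_t+b+Y_t .$$

Since $Y_t\ge0$ and $e^{-\alpha}\le1-\alpha/2$, we have

$$e^{-Z_t/\mu}-w\le w\big(e^{A_t-\alpha}-1\big)\le w\big(2A_t-\alpha/2\big). \tag{3}$$

On a closed round, $A_t=Y_t=0$ and $w>1/e$. Since $\Phi'\ge1$, we get

$$\Psi(Z_t)-\Psi(Z_{t-1})\ge b+3w\ge1+(b-\mu). \tag{4}$$

On an open round, let $\bar\rho_t=\rho(z-\mu)$. Split the move into a decrease by $\mu A_t$ followed by an increase by $b+Y_t$. Since $\rho$ is nondecreasing and $Z_t\le z+1$,

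$$\Phi(Z_t)-\Phi(z)\ge\frac{b+Y_t}{\rho_t}-\frac{\mu A_t}{\bar\rho_t}.$$

Define

$$d_t=\frac{D(z+1)}{\rho_t}=a\Big(\frac1{\rho_t}-1\Big)+\epsilon,\qquad c_t=\frac\mu{\bar\rho_t}+\frac{12w}\alpha,\qquad \xi_t=c_tA_t-\mu-16\mu d_t-3w .$$

Because $b=16a\mu$, we have $b/\rho_t=b+16\mu(d_t-\epsilon)$. Together with (3), this gives

$$\Psi(Z_t)-\Psi(Z_{t-1})\ge\frac{Y_t}{\rho_t}+(b-\mu)-16\epsilon\mu-\xi_t. \tag{5}$$

On the other hand, the integrand of $\Lambda$ is nonnegative, so

$$\Psi(Z_T)-\Psi(Z_0)\le Z_T-Z_0+\Lambda(Z_0)+\frac6\alpha .$$

By (1), $Z_T-Z_0=\sum_tX_{t,I_t}+(b-\mu)T$. Summing (4) and (5), and writing $N_T=\sum_{t\in\mathcal O}\xi_t$, we obtain

$$\sum_{t\in\mathcal O}\frac{Y_t}{\rho_t}+\big(T-|\mathcal O|\big)\le\sum_{t=1}^TX_{t,I_t}+\Lambda(Z_0)+\frac6\alpha+16\epsilon\mu T+N_T. \tag{6}$$

### 4.2 Bounding the Fluctuation of the Gate

The gate (2) changes slowly enough that the inflow $b$ pays for the randomness of $A_t$. The next lemma makes this precise.

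**Lemma 2.** $\mathbb E\,e^{\alpha N_T/32}\le1$.

*Proof.* Let $\lambda=\alpha/32=a/2$. It suffices to show that $\mathbb E_te^{\lambda\xi_t}\le1$ on each open round.

On such a round $w\le1/e$ and $\bar\rho_t\ge a$, so $c_t\le2/a$ and $\lambda c_t\le1$. The variable $A_t$ is Bernoulli with mean $p_t$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to $x=\lambda c_t(A_t-p_t)$ gives

$$\frac1\lambda\log\mathbb E_te^{\lambda c_tA_t}\le c_tp_t+\lambda c_t^2p_t(1-p_t). \tag{7}$$

We must show that the right side is at most $\mu+16\mu d_t+3w$.

Write $D_t=D(z+1)$. We have $p_t=\rho_t+3\gamma(1-\rho_t)$ and $3\gamma\le a/4$. Therefore

$$\rho_t\le p_t\le\rho_t+\tfrac14D_t,\qquad p_t\le\tfrac54\rho_t .$$

By Lemma 4 in Appendix F, $\log\rho$ is $\frac14$-Lipschitz and $\log D$ is $\frac18$-Lipschitz. The interval $[z-\mu,z+1]$ has length at most $2$, so

$$\rho_t\le\sqrt e\,\bar\rho_t,\qquad \rho_t-\bar\rho_t\le\tfrac28e^{1/4}D_t\le\tfrac13D_t .$$

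It follows that $p_t/\bar\rho_t\le1+\frac7{12}\sqrt e\,d_t\le1+d_t$. Hence

$$c_tp_t\le\mu+\mu d_t+\frac{12wp_t}\alpha. \tag{8}$$

For the second term of (7), use $(x+y)^2\le2x^2+2y^2$ and $w\le1/e$:

$$\lambda c_t^2p_t(1-p_t)\le\frac{a\mu^2p_t(1-p_t)}{\bar\rho_t^{\,2}}+\frac{9w^2p_t}\alpha\le\frac{5e}4\,\mu a\Big(\frac1{\rho_t}-1\Big)+\frac{4wp_t}\alpha\le4\mu d_t+\frac{4wp_t}\alpha. \tag{9}$$

By (8) and (9), the right side of (7) is at most $\mu+5\mu d_t+wp_t/a$. To bound the last term, note that $p_t/a\le\frac54e^{(z+1)/4}$.

*Case $z\le2$.* Then $p_t/a\le\frac54e^{3/4}<3$, so $wp_t/a\le3w$.

*Case $z>2$.* Then $w\le e^{-z}e^{-(1/\mu-1)}\le\mu e^{-z}$. Since $D(0)\ge\frac{15}{16}a$, the two Lipschitz bounds give $d_t\ge\frac{15}{16}e^{-3(z+1)/8}$. Using $\frac58(z+1)\le z$, we obtain

$$\frac{wp_t}a\le\tfrac54\mu\,e^{(z+1)/4-z}\le\tfrac54\mu\,e^{-3(z+1)/8}\le\tfrac43\mu d_t .$$

In both cases the required bound holds. ∎

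### 4.3 The Regret Decomposition

Arm $i$ earns at most $1$ on each closed round. On the open rounds, Lemma 1 and $r_t=(1-3\gamma)\rho_t$ give

$$\sum_{t\in\mathcal O}X_{t,i}\le3\gamma T+(1-3\gamma)\big(V_T(i)+M_T(i)\big)\le3\gamma T+\frac n\gamma+\sum_{t\in\mathcal O}\frac{Y_t}{\rho_t}+(1-3\gamma)M_T(i).$$

Combining this with (6), we find that on every sample path and for every arm $i$,

$$\boxed{\ \mathsf{Regret}_T(i)\le\frac n\gamma+3\gamma T+\Lambda(Z_0)+\frac6\alpha+16\epsilon\mu T+(1-3\gamma)M_T(i)+N_T.\ } \tag{10}$$

By Lemmas 1 and 2 and Jensen's inequality, the last two terms have nonpositive expectation.

## 5 Performance Bounds

We can now state our main theorem. All hidden constants are universal.

**Theorem 1 (Regret of conservative bandits with adversarial rewards).** Under Assumption 1, the following statements hold. The learners in parts (a)–(d) are conservative.

**(a) Adaptive adversary:** With $\gamma=\min\{\alpha/192,\sqrt{n/T}\}$ and $\epsilon=1/(1+\alpha\mu T)$, Algorithm 2 achieves

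$$\max_i\mathbb E\,\mathsf{Regret}_T(i)\le4\sqrt{nT}+\frac{192n+128\log(2+\alpha\mu T)+22}\alpha .$$

Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\max_i\mathsf{Regret}_T(i)=O\Big(\Big(\sqrt{KT}+\frac K\alpha\Big)\log\frac{K+2}\delta+\frac{\log(2+\alpha\mu T)}\alpha\Big).$$

**(b) Oblivious adversary:** Algorithm 2, preceded by the warm-up of Appendix B, achieves

$$\max_i\mathbb E\,\mathsf{Regret}_T(i)\le4\sqrt{nT}+\frac{203n+629}\alpha .$$

**(c) Unknown horizon:** A variant of Algorithm 2 that does not know $T$ achieves, for every $T$ and every adaptive adversary,

$$\max_i\mathbb E\,\mathsf{Regret}_T(i)=O\Big(\sqrt{KT}+\frac{K+\log(1/\alpha)}\alpha\Big).$$

**(d) Adversarial contexts:** Suppose that an adaptive adversary also reveals a context $x_t$ before each round. Let $\Pi$ be a finite set of at least two maps from contexts to arms. A variant of Algorithm 2 achieves

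$$\max_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(X_{t,\pi(x_t)}-X_{t,I_t}\big)=O\Big(\sqrt{KT\log|\Pi|}+\frac{K\log|\Pi|+\log(2+\alpha\mu T)}\alpha\Big).$$

**(e) Optimality:** If $K\ge2$ and $\mu\le1/2$, then for all $\alpha$ and $T$,

$$R_T^{\rm obl}=\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac K\alpha\Big\}\Big),\qquad R_T^{\rm ada}=\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{K+\log(1+\alpha\mu T)}\alpha\Big\}\Big).$$

We prove part (a) here. Parts (b)–(e) are proved in Appendices B–E.

**Proof of Theorem 1 (a) [Adaptive adversary].** The choice of $\gamma$ gives

$$\frac n\gamma\le\frac{192n}\alpha+\sqrt{nT},\qquad 3\gamma T\le3\sqrt{nT}.$$

The choice of $\epsilon$ gives $16\epsilon\mu T\le16/\alpha$. By Lemma 4,

$$\Lambda(0)\le\frac{128}\alpha\log\Big(1+\frac1\epsilon\Big)=\frac{128}\alpha\log(2+\alpha\mu T).$$

Taking expectations in (10) proves the first claim.

For the second claim, let $\ell=\log((n+1)/\delta)$. Apply Markov's inequality to the exponential moments in Lemmas 1 and 2, and take a union bound. With probability at least $1-\delta$, we have $N_T\le32\ell/\alpha$ and $M_T(i)\le n\ell/\gamma$ for all $n$ arms. Substituting these bounds into (10) completes the proof. ∎

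## 6 Conclusion

We have determined the minimax regret of conservative bandits with adversarial rewards. The price of the constraint is linear in $1/\alpha$ against an oblivious adversary. An adaptive adversary adds a term of order $\log(1+\alpha\mu T)/\alpha$, which does not grow with the number of arms. The upper bounds come from choosing the slope of a Lyapunov function of the budget to equal the importance weight of the observations.

We have not optimized the constants, and our lower bounds do not cover default rewards close to $1$. Sharp rates for that regime, and for default rewards that vary over time, remain open.

## Appendix A Related Works

**Conservative Bandits:** Work following Wu et al. (2016) has concentrated on stochastic rewards. Kazerouni et al. (2017) and Garcelon et al. (2020) treat linear models. Du et al. (2021) enforce the constraint on realized rewards, as we do, in several stochastic models. The constraint can also be viewed as a replenishable knapsack. For general adversarial problems of that kind, Bernasconi et al. (2023) obtain a competitive ratio rather than vanishing regret.

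**Protecting a Baseline in Expectation:** Even-Dar et al. (2008) trade regret to a fixed mixture against regret to the best expert under full information. Lattimore (2015) studies unequal expected regret guarantees across bandit arms at a fixed horizon. Müller et al. (2025) and Hu et al. (2026) obtain very small expected regret to a baseline distribution that covers all the arms. In our problem the baseline is a single arm that reveals nothing about the others. The constraint must also hold at all times with probability one.

**Techniques:** Lyapunov drift analysis of long-term constraints is classical (Neely, 2010). Staking an amount that grows with current wealth is the principle of coin betting (Orabona and Pál, 2016). There the stake is divisible and every outcome is observed, whereas our learner must risk a whole pull to see anything. The estimator in Algorithm 1 is a counterpart for gains of implicit exploration (Neu, 2015). The warm-up in Appendix B is related to the stay-with-a-winner rule of Robbins (1952). Its analysis counts last passage times, as in the cycle lemma of Dvoretzky and Motzkin (1947).

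### A.1 Comparison with Related Works

The table lists the term added to the $\sqrt{KT}$ regret.

| Source | Rewards | Constraint holds | Price |
|---|---|---|---|
| Wu et al. (2016) | stochastic, subgaussian | on means, with high probability | $\tilde\Theta(K/(\alpha\mu))$ |
| Wu et al. (2016) | adversarial in $[0,1]$ | always | $\tilde O(K/(\alpha\mu)^2)$ |
| Theorem 1 (b), (e) | oblivious in $[0,1]$ | always | $\Theta(K/\alpha)$ |
| Theorem 1 (a), (e) | adaptive in $[0,1]$ | always | $\Theta((K+\log(1+\alpha\mu T))/\alpha)$ |

For small $\mu$, our upper bounds are below the stochastic lower bound in the first row. There is no contradiction. That model allows noise of unit variance regardless of the mean, while a reward in $[0,1]$ with mean $O(\mu)$ has variance $O(\mu)$. The last three rows share the same reward range and the same constraint.

## Appendix B Sharper Bound against an Oblivious Adversary

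The logarithm in part (a) comes from $\Lambda(0)$, the cost of starting with no budget. We show that, against an oblivious adversary, a budget of $1/\alpha$ can be collected at a cost of $O(K/\alpha)$ in regret.

Let $m=\lceil2/\alpha\rceil\le3/\alpha$, and divide the positive integers into consecutive blocks of length $m$.

> **Algorithm 3: Warm-up**
>
> In each block except the first, mark one uniformly random round. Assign each round $t$ to a uniformly random arm $J_t\in\{1,\dots,K\}$. All these choices are independent. Give each arm $i\ge1$ an account $S_i=0$.
>
> On round $t$:
>
> 1. If $t$ is marked, add $\mu$ to $S_{J_t}$.
> 2. If $S_{J_t}\ge\mu$, play $J_t$ and add $X_{t,J_t}-\mu$ to $S_{J_t}$. Otherwise play arm $0$.
>
> Stop after the first round $\sigma$ with $Z_\sigma\ge1/\alpha$, or after $\sigma=T$ if there is none.

For the analysis, imagine that these rules continue until round $T$. Let $S_i(t)$ be the balance after round $t$. Balances are never negative. At most $t/m\le\alpha t/2$ of the first $t$ rounds are marked, so the deposits total at most $bt/2$. By (1),

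$$Z_t\ge\frac{bt}2+\sum_{i=1}^KS_i(t)\ge0. \tag{11}$$

In particular, the warm-up is conservative.

**Lemma 3.** Against an oblivious adversary, $\mathbb E\sum_{t\le\sigma}(X_{t,i}-X_{t,I_t})\le11K/\alpha$ for every arm $i$.

*Proof.* By (11), $b(\sigma-1)/2\le Z_{\sigma-1}<1/\alpha$. Using (11) again,

$$\sum_{t\le\sigma}(\mu-X_{t,I_t})=b\sigma-Z_\sigma\le\frac{b\sigma}2\le\frac2\alpha. \tag{12}$$

This proves the claim for $i=0$. Now fix $i\ge1$ and define

$$U_t=\sum_{m<s\le t}\mathbf 1\{J_s=i\}\,(X_{s,i}-\mu).$$

The event $\{\sigma\ge t\}$ is independent of $J_t$. Therefore

$$\mathbb E\sum_{t\le\sigma}(X_{t,i}-\mu)\le m+K\,\mathbb E\,U_\sigma. \tag{13}$$

We claim that for every integer $k\ge0$,

$$\mathbb P\big(U_\sigma\ge1/\alpha+k+1\big)\le e^{-k/m}. \tag{14}$$

Condition on $J_1,\dots,J_T$. Since the adversary is oblivious, this fixes the whole path $U$, and the marks remain independent of it. If $U$ never reaches $1/\alpha+k$, there is nothing to prove. Otherwise let $\tau\le T$ be the first round at which it does.

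For $j=1,\dots,k$, let $t_j$ be the last round $t\le\tau$ with $U_{t-1}<j$. Then

$$U_{t_j-1}<j\le U_s\qquad\text{for all }s\in[t_j,\tau].$$

Since $U$ increases on round $t_j$, we have $J_{t_j}=i$ and $t_j>m$. The increments of $U$ are at most $1$, so $t_1,\dots,t_k$ are distinct.

Suppose that some $t_j$ is marked. The deposit raises the balance of arm $i$ to at least $\mu$. By induction on $s\in[t_j,\tau]$, arm $i$ is played on every round of this interval assigned to it, and

$$S_i(s)\ge\mu+U_s-U_{t_j-1}\ge\mu .$$

At $s=\tau$ this gives $S_i(\tau)\ge1/\alpha$. Hence $\sigma\le\tau$ by (11), and so $U_\sigma<1/\alpha+k+1$.

Thus the event in (14) requires that none of $t_1,\dots,t_k$ is marked. If $k_h$ of these rounds lie in block $h$, this has probability $\prod_h(1-k_h/m)\le e^{-k/m}$. This proves (14).

Summing the tail bound gives

$$\mathbb E\,U_\sigma\le\frac1\alpha+1+\sum_{k\ge0}e^{-k/m}\le\frac1\alpha+m+2\le\frac6\alpha .$$

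By (12) and (13), the expected regret is at most $(2+3+6K)/\alpha\le11K/\alpha$. ∎

**Proof of Theorem 1 (b).** Run Algorithm 3. If $\sigma<T$, run Algorithm 2 on the remaining rounds, starting from the budget $Z_\sigma\ge1/\alpha$. Use $\epsilon=0$ and the value of $\gamma$ from part (a). Both phases are conservative.

The explicit formula for the gate gives $\rho(Z_\sigma)\ge1-e^{-1/128}\ge1/129$. By Lemma 4,

$$\Lambda(Z_\sigma)\le\frac{128\log129}\alpha\le\frac{623}\alpha .$$

Apply (10) conditionally on the first $\sigma$ rounds. The second phase has expected regret at most $4\sqrt{nT}+(192n+629)/\alpha$. Adding the bound of Lemma 3 completes the proof. ∎

## Appendix C Unknown Horizon

**Proof of Theorem 1 (c).** Take $\epsilon=0$, so that the gate does not depend on $T$. Divide time into epochs $j=0,1,\dots$ of lengths $T_j=2^j\lceil n/\alpha^2\rceil$. At the start of epoch $j$, restart Algorithm 1 with

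$$\gamma_j=\tfrac1{192}\sqrt{n/T_j}\le\alpha/192 .$$

The budget is not reset, so the learner is conservative.

Inequality (6) and Lemma 2 use $\gamma$ only through the condition $\gamma\le\alpha/192$ on each round. They therefore hold for the whole run. Apply Lemma 1 separately in each epoch and argue as in Section 4.3. This gives

$$\mathbb E\,\mathsf{Regret}_T(i)\le\sum_j\Big(\frac n{\gamma_j}+3\gamma_jT_j\Big)+\Lambda(0)+\frac6\alpha,$$

where the sum is over the epochs that have begun by round $T$.

Each summand is at most $193\sqrt{nT_j}$, and each such epoch has $T_j\le T+T_0$. The geometric sum is therefore $O(\sqrt{nT}+n/\alpha)$. Finally, $\Lambda(0)\le\frac{128}\alpha\log\frac{16}\alpha$ by Lemma 4. ∎

## Appendix D Conservative Bandits with Adversarial Contexts

**Proof of Theorem 1 (d).** We replace step 1 of Algorithm 1 by the Exp4 rule of Auer et al. (2002). For $\pi\in\Pi$, let $V_t(\pi)$ be the sum of $v_s(\pi(x_s))$ over the open rounds $s\le t$. Set

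$$q_t(i)=\frac{\sum_{\pi:\,\pi(x_t)=i}e^{\beta V_{t-1}(\pi)}}{\sum_{\pi\in\Pi}e^{\beta V_{t-1}(\pi)}} .$$

The other steps and the controller are unchanged. From now on, $\mathbb E_t$ also conditions on $x_t$.

Let $F_t=\beta^{-1}\log\sum_\pi e^{\beta V_t(\pi)}$. Then $F_T\ge V_T(\pi)$ and $F_0=n\log|\Pi|/\gamma$. Consider a round with $A_t=1$, and use the notation $q,\tilde P,v$ from the proof of Lemma 1.

If $q=0$, then $F_t=F_{t-1}$. Otherwise $\tilde P\ge r_tq+\beta>\beta$, so $\beta v<1$. The inequality $e^x-1\le x/(1-x)$ for $0\le x<1$ gives

$$F_t-F_{t-1}\le\frac{q(e^{\beta v}-1)}\beta\le\frac{qv}{1-\beta v}=\frac{qY_t}{\tilde P-\beta Y_t}\le\frac{Y_t}{r_t}.$$

Thus the first claim of Lemma 1 holds for every policy, with $n\log|\Pi|/\gamma$ in place of $n/\gamma$. The proof of the second claim applies on each round with $i=\pi(x_t)$.

Sections 4.1 and 4.2 do not depend on how $q_t$ is chosen, so (10) holds with the same replacement. Taking $\gamma=\min\{\alpha/192,\sqrt{n\log|\Pi|/T}\}$ and $\epsilon=1/(1+\alpha\mu T)$ proves the claim. ∎

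## Appendix E Matching Lower Bounds

Throughout this appendix, $K\ge2$ and $\mu\le1/2$, and we fix a conservative learner. The upper bounds in part (e) follow from parts (a) and (b) and the trivial bound $T$. It remains to prove the lower bounds.

### E.1 Oblivious Adversaries

We use Theorem 5.1 of Auer et al. (2002), together with its construction. For $K\ge2$ and any $T$, let the rewards be independent Bernoulli variables of mean $1/2$, except for one uniformly random arm with a suitable larger mean. Then every $K$-armed learner has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ to the best arm in hindsight.

Access to the default does not help on these instances. A pull of the default can be replaced by a pull of arm $1$ whose outcome is ignored. This does not reduce the expected reward, because $\mu\le1/2$. Hence

$$R_T^{\rm obl}\ge\tfrac1{20}\min\{T,\sqrt{KT}\}. \tag{15}$$

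Next, let $t_0=\min\{T,\lfloor K/(2\alpha)\rfloor\}$, and suppose that arms $1,\dots,K$ always pay $0$. The constraint permits at most $\alpha t_0\le K/2$ pulls of these arms by round $t_0$. So some arm $i\ge1$ is still unplayed after round $t_0$ with probability at least $1/2$.

Now change all rewards of arm $i$ to $1$. The probability that it is still unplayed after round $t_0$ does not change. On that event the regret to arm $i$ is at least $t_0/2$, and the regret to arm $i$ is never negative. Therefore

$$R_T^{\rm obl}\ge\frac{t_0}4\ge\tfrac1{16}\min\{T,K/\alpha\}. \tag{16}$$

Inequalities (15) and (16) prove the lower bound on $R_T^{\rm obl}$.

### E.2 Adaptive Adversaries

The adversary below keeps the unknown arms slightly better than the default. The advantage is so small, relative to the current budget, that exploiting it adds nothing to the expected growth of the logarithm of the budget.

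**Proposition 1.** Let $L=\min\{\alpha\mu T,1/\alpha\}$. If $L>1$, then

$$R_T^{\rm ada}\ge\frac{\log L}{40\alpha}-\frac2{\sqrt\alpha}.$$

*Proof.* On round $t$, the adversary computes

$$y_t=Z_{t-1}+2,\qquad \Delta_t=\frac\mu{10y_t}.$$

Since the learner is conservative, $y_t\ge2$ and $0<\Delta_t\le\mu/20$. The adversary draws a fresh Bernoulli variable with mean $\mu+\Delta_t$ and uses it as the reward of all of the arms $1,\dots,K$.

Let $B_t=\mathbf 1\{I_t\ne0\}$ and $s_t=Z_t-Z_{t-1}\in[-1,1]$. Condition on the past and on $I_t$. If $B_t=1$, then $s_t$ has mean $b+\Delta_t$ and variance

$$(\mu+\Delta_t)(1-\mu-\Delta_t)\ge\tfrac25\mu .$$

We have $\log(1+u)\le u-u^2/4$ for $|u|\le1/2$. So the conditional expectation of $\log(1+s_t/y_t)$ is at most

$$\frac{b+\Delta_t}{y_t}-\frac\mu{10y_t^2}=\frac b{y_t}=10\alpha\Delta_t .$$

If $B_t=0$, then $s_t=b$ and the same bound holds.

Let $H=2(\sqrt L-1)>0$. Let $\tau$ be the first round with $Z_\tau\ge H$, or $\tau=T$ if there is none. Write

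$$G=\mathbb E\sum_{t\le\tau}\Delta_t,\qquad\theta=\mathbb P(Z_\tau\ge H).$$

The terms $\log(1+s_t/y_t)$ telescope to $\log(1+Z_\tau/2)$. Optional stopping and the constraint $Z_\tau\ge0$ give

$$10\alpha G\ge\mathbb E\log(1+Z_\tau/2)\ge\frac\theta2\log L .$$

On the event $Z_\tau<H$, we have $\tau=T$ and $y_t\le2\sqrt L$ on all rounds. Hence

$$10\alpha G\ge(1-\theta)\frac{\alpha\mu T}{2\sqrt L}\ge\frac{1-\theta}2\sqrt L\ge\frac{1-\theta}2\log L .$$

Adding the last two inequalities gives $G\ge\log L/(40\alpha)$.

The learner collects little of this advantage. By optional stopping,

$$\mathbb E\sum_{t\le\tau}\Delta_tB_t\le\mathbb E\,Z_\tau\le H+1\le\frac2{\sqrt\alpha}.$$

Since every $\Delta_t$ is positive, we conclude that

$$\mathbb E\,\mathsf{Regret}_T(1)=\mathbb E\sum_{t\le T}\Delta_t(1-B_t)\ge\mathbb E\sum_{t\le\tau}\Delta_t(1-B_t)\ge G-\frac2{\sqrt\alpha}.\qquad∎$$

**Proof of Theorem 1 (e).** Only the lower bound on $R=R_T^{\rm ada}$ remains. Since $R\ge R_T^{\rm obl}$, it suffices to show that

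$$\min\Big\{T,\frac{\log(1+bT)}\alpha\Big\}=O(R).$$

If $T\le1/\alpha$, this follows from (16). Otherwise, (16) and (15) give $1/\alpha\le16R$ and $\sqrt T\le20R$.

By the definition of $L$,

$$1+bT\le2\max\{1,L\}\max\{1,\alpha bT\}.$$

Also $\log\max\{1,\alpha bT\}\le\sqrt{\alpha bT}\le\alpha\sqrt T$. Together with Proposition 1, these bounds give

$$\frac{\log(1+bT)}\alpha\le\frac1\alpha+\Big(40R+\frac{80}\alpha\Big)+\sqrt T=O(R).\qquad∎$$

## Appendix F Auxiliary Lemma

**Lemma 4.** The gate (2) has the following properties.

1. The function $\rho$ is nondecreasing, $\log\rho$ is $\frac14$-Lipschitz, and $\log D$ is $\frac18$-Lipschitz.
2. For all $z\ge0$, $\Lambda(z)\le\frac{128}\alpha\log\frac1{\rho(z)}$. If $\epsilon>0$, then also $\Lambda(z)\le\frac{128}\alpha\log(1+\frac1\epsilon)$.

*Proof.* While $\rho<1$, we have $D'=(\epsilon-a)D/8$, with $|\epsilon-a|\le1$ and $D(0)>0$. So $D$ stays positive and $|(\log D)'|\le1/8$. In particular $\rho$ increases, and $\rho\ge a$. It follows that

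$$(\log\rho)'=\frac18\Big(\frac{a(1-\rho)}\rho+\epsilon\Big)\le\frac14 .$$

If $\rho$ reaches $1$, both functions are constant afterwards. This proves the first claim.

For the second claim, substitute $x=\rho(u)$ in the definition of $\Lambda$:

$$\Lambda(z)=8\int_{\rho(z)}^1\frac{(1-x)\,dx}{x\big(a(1-x)+\epsilon x\big)}\le8\int_{\rho(z)}^1\frac{dx}{x(a+\epsilon x)} .$$

Dropping the term $\epsilon x$ gives the bound $\frac8a\log\frac1{\rho(z)}$. If $\epsilon>0$, extending the range of integration to $[a,\infty)$ gives the bound $\frac8a\log(1+\frac1\epsilon)$. Finally, $8/a=128/\alpha$. ∎
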